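# Systems of knapsack constraints with the max-flow–min-cut property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 0–1 programs $Ax\le b$, with $m$ rows, $n$ variables and integer coefficients of any sign, whose integer hull is described by the bounds and the minimal cover inequalities of the individual rows. Every feasible program of this kind is equivalent to one with $m$ superincreasing rows. Hence $mn$ cover inequalities suffice, and we find them and solve the program in polynomial time. We characterize the matrices $A$ that have the property for all right-hand sides, show that their cover systems are totally dual integral, and recognize them in polynomial time. For nonnegative data and at most three rows, the property implies that the clutter of minimal covers is Mengerian, and we list the forbidden minors. With four rows this implication fails.

*integer programming; cover inequalities; ideal clutters*

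## 1. Introduction

Let $A$ be an integral $m\times n$ matrix, let $b\in\mathbf Z^m$, and put $S(A,b)=\{x\in\{0,1\}^n: Ax\le b\}$. Since the work of Crowder, Johnson and Padberg [7], a standard way to optimize over this set has been to generate cuts from one row at a time, beginning with the minimal cover inequalities of Balas and Jeroslow [2]. We ask when these cuts already give $\operatorname{conv}S(A,b)$.

For a single row, Laurent and Sassano [17] proved that they do so for every right-hand side exactly when the weights are weakly superincreasing. Their proof applies Seymour's theorem on clutters without a $P_4$ minor [21]. The same argument handles several nonnegative rows that rank the variables in the same order [9]. Two-sided lexicographic constraints in a common order are treated in [13,19]. For rows with different orders Seymour's theorem is no longer available, since two rows can define $P_4$. Eldredge and Gupte [11] proposed a polyhedral study of such intersections of lexicographic constraints.

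We obtain three main results, with no assumption on the orders.

* **One right-hand side (Section 2).** If the cover cuts give the integer hull of a feasible system, then its rows can be replaced by superincreasing ones without changing the 0–1 solutions or the cover relaxation. Programs for which cover cuts suffice can therefore be solved in polynomial time. By comparison, separating cover cuts is NP-hard [16], and under the weaker promise of Chvátal rank one, 0–1 programming is as hard as lattice problems [8].
* **All right-hand sides (Section 3).** The matrices for which cover cuts always suffice are characterized by a condition on column signings, and they can be recognized in polynomial time. This is the analogue for cover cuts of the theorems of Hoffman–Kruskal and Ghouila-Houri [20, Chapter 19].
* **Few rows (Section 4).** For nonnegative data and $m\le3$, integrality of the cover relaxation implies the Mengerian property and has an explicit list of forbidden minors. For nonnegative data and any fixed $m$, integrality can be tested in polynomial time.

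The method also gives a formula for the least number of inequalities that define the independent sets of a clutter with no $J_q$ minor. This extends a theorem of Chvátal and Hammer on triangle-free graphs [4].

We now fix notation. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$. A *literal* is one of the functions $x_j$ and $1-x_j$. Row $i$ can be written as
$$\sum_{\ell\in L_i}\alpha_i(\ell)\,\ell\le\beta_i ,$$
where $L_i$ has one literal for each nonzero $a_{ij}$, with weight $|a_{ij}|$. We order $L_i$, and with it the support of the row, by nonincreasing weight. The row is *weakly superincreasing* if each weight is at least the sum of the later ones, and *superincreasing* if these inequalities are strict.

A *cover* of row $i$ is a set $C\subseteq L_i$ with $\alpha_i(C)>\beta_i$. Its inequality is
$$\sum_{\ell\in C}(1-\ell)\ge1. \tag{1.1}$$
The *cover system* consists of $0\le x\le1$ and the inequalities of the minimal covers of all rows. It defines a polytope $Q(A,b)$ whose integral points are $S(A,b)$. We say that $(A,b)$ has the *weak max-flow–min-cut (MFMC) property* if $Q(A,b)=\operatorname{conv}S(A,b)$, where both sides may be empty.

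For clutters, blockers $b(\mathscr L)$ and minors we follow [17]. A set is *independent* in a clutter $\mathscr L$ if it contains no member, and *dependent* otherwise. The clutter has the weak MFMC property if $\{y\ge0: y(C)\ge1,\ C\in\mathscr L\}$ is integral. It is *Mengerian* if this system is totally dual integral. Both properties pass to minors [21]. The weak MFMC property fails for
$$J_q=\{\{1,\dots,q\},\{0,1\},\dots,\{0,q\}\},\qquad q\ge2,$$
for the edge set $\mathscr C_5$ of a pentagon, and for $b(\mathscr C_5)$. A clutter is *$J$-free* if it has no $J_q$ minor.

When $A\ge0$ and $b\ge0$, let $K_{A,b}$ be the clutter of minimal infeasible subsets of $\{1,\dots,n\}$. As in [17, Fact 2.1 and Proposition 2.3], $(A,b)$ has the weak MFMC property if and only if $K_{A,b}$ has it. Moreover, every minor of $K_{A,b}$ other than $\{\emptyset\}$ comes from a nonnegative system with $m$ rows.

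In Section 4 we use Lehman's theorem.

**Theorem 1.1** ([18]; see [6, Chapter 4]). *Let $\mathscr L$ be a minor-minimal clutter without the weak MFMC property, on $\nu$ elements, and not isomorphic to any $J_q$. Let $r$ and $s$ be the least sizes of members of $\mathscr L$ and $b(\mathscr L)$. Then $r,s\ge2$, and the two clutters have exactly $\nu$ members of these respective sizes. These members can be listed as the rows of 0–1 matrices $X$ and $Y$, with column sums $r$ and $s$, so that*
$$XY^T=Y^TX=\mathbf 1\mathbf 1^T+dI,\qquad d=rs-\nu\ge1 .$$

Finally, let $L=\{\ell_1,\dots,\ell_r\}$ be an ordered set, let $G\subseteq L$, and put $G_t=G\cap\{\ell_1,\dots,\ell_t\}$. A set $D\subseteq L$ is *lexicographically larger* than $G$ if $D\ne G$ and the first element of their symmetric difference lies in $D$. We denote by $\operatorname{lex}(G)$ the superincreasing inequality
$$\sum_{t=1}^r2^{r-t}\ell_t\le\sum_{\ell_t\in G}2^{r-t}.$$

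**Fact 1.2** (cf. [17, Theorem 2.5] and [13]). *The covers of $\operatorname{lex}(G)$ are the sets lexicographically larger than $G$. Its minimal covers are the sets $G_{t-1}+\ell_t$ with $\ell_t\notin G$. A weakly superincreasing row with $\beta_i\ge0$ has the same covers as $\operatorname{lex}(G)$ for some $G\subseteq L_i$.*

The last assertion holds because, in such a row, a lexicographically larger set never has smaller weight.

## 2. Systems with the weak MFMC property

A clutter has the *exchange property* if the following holds.

> Whenever $C$ is a member, $Z\subseteq C$, $e\notin C$ and $Z+e$ is independent, there is $f\in C\setminus Z$ such that $C+e-f$ is independent.

For a nonempty $S\subseteq\{0,1\}^n$, let $\mathscr L(S)$ be the clutter on the $2n$ literals in which a set is independent when all its literals equal 1 at some point of $S$.

**Lemma 2.1.** (a) *Every $J$-free clutter has the exchange property.*

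(b) *If $(A,b)$ has the weak MFMC property and $S=S(A,b)\neq\emptyset$, then $\mathscr L(S)$ has the exchange property.*

**Proof.** (a) Extend $Z$ to a maximal $Z'\subseteq C$ with $Z'+e$ independent, and put $q=|C\setminus Z'|\ge1$. If $q\ge2$, then deleting the elements outside $C+e$ and contracting $Z'$ gives $J_q$. So $q=1$, as required.

(b) Put $k=|C\setminus Z|\ge1$. The case $k=1$ is trivial, so let $k\ge2$. For each $f\in C\setminus Z$ choose $x^f\in S$ at which the literals of $C-f$ equal 1. Necessarily $f(x^f)=0$. Let $p$ be the average of these $k$ points. Choose $x'\in S$ at which the literals of $Z+e$ equal 1, and define
$$p'_j=\begin{cases}p_j+(x'_j-p_j)/k&\text{if }p_j=1-x'_j,\\ p_j&\text{otherwise.}\end{cases}$$

We claim that $p'\in Q(A,b)$. Every literal satisfies $\ell(p')\le\ell(p)$, unless $\ell(p)=0$ and $\ell(x')=1$, in which case $\ell(p')=1/k$. If a cover has no such exceptional literal, its inequality holds at $p'$ because it holds at $p$. Otherwise an exceptional literal contributes $1-1/k$ to (1.1). The cover also contains a literal that vanishes at $x'$, and this one contributes at least $1/k$. The claim follows.

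At $p'$ the literals of $Z$ equal 1, those of $C\setminus Z$ equal $1-1/k$, and $e$ is positive. Write $p'$ as a convex combination, with positive coefficients, of points of $S$. At each of them at least one literal of $C$ vanishes, and on average exactly one does. So exactly one vanishes at each, and it is not in $Z$. One of these points has $e=1$, and it provides $f$. □

The *greedy set* of an ordered set $L$ is obtained by scanning $L$ and keeping each element whose addition preserves independence. Every cover of $\operatorname{lex}(G)$ is dependent when $G$ is the greedy set.

**Lemma 2.2.** *Let $\mathscr L\ne\{\emptyset\}$ have the exchange property. Let $L=\{\ell_1,\dots,\ell_r\}$ be a set of elements with weights $\alpha(\ell_1)\ge\dots\ge\alpha(\ell_r)\ge0$ and greedy set $G$. Assume that $\alpha(I)\le\beta$ for every independent $I\subseteq L$. Let $D\subseteq L$ consist of a member $C$ and possibly some elements that lie in no member. If $\alpha(D)>\beta$, then $D$ is a cover of $\operatorname{lex}(G)$.*

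**Proof.** As $D$ is dependent, $D\neq G$. Let $\ell_t$ be the first element on which they differ, and suppose that $\ell_t\in G\setminus D$. Put $Z=C\cap\{\ell_1,\dots,\ell_{t-1}\}$. Then $Z+\ell_t\subseteq G$ is independent. Hence $C+\ell_t-f$ is independent for some $f\in C$ that comes after $\ell_t$. So $D+\ell_t-f$ is independent too, although its weight is at least $\alpha(D)>\beta$. This is a contradiction. □

This gives our first main result. The greedy sets in it are taken with respect to the whole system, and a row contributes only its order.

**Theorem 2.3.** *Let $(A,b)$ have the weak MFMC property, with $S=S(A,b)\ne\emptyset$. Let $G^i$ be the greedy set of $L_i$ in $\mathscr L(S)$, and let $A'x\le b'$ consist of the $m$ superincreasing inequalities $\operatorname{lex}(G^i)$. Then*
$$S(A',b')=S\qquad\text{and}\qquad Q(A',b')=\operatorname{conv}S .$$
*In particular, $\operatorname{conv}S$ is described by the bounds and at most $mn$ inequalities of the form* (1.1).

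**Proof.** Put $Q=Q(A,b)$ and $Q'=Q(A',b')$. The covers of the new rows are dependent, so $Q=\operatorname{conv}S\subseteq Q'$.

Suppose that $y\in Q'\setminus Q$. Let $z$ be the barycenter of $S$, and let $u\neq y$ be the last point of $Q$ on the segment from $z$ to $y$. Some row $i$ of $A$ has a cover $D$ whose inequality is tight at $u$ and violated by $y$.

The set $D$ contains a member $C$ of $\mathscr L(S)$, and (1.1) for $C$ is valid on $\operatorname{conv}S=Q$. Therefore the literals of $D\setminus C$ equal 1 at $u$. They then equal 1 at $z$, and so on all of $S$. Thus they lie in no member of $\mathscr L(S)$. By Lemma 2.2, $D$ is a cover of $\operatorname{lex}(G^i)$, contradicting $y\in Q'$.

Hence $Q'=Q$. By Fact 1.2, each new row has at most $n$ minimal covers. □

**Corollary 2.4.** *There is a polynomial algorithm which, given a system $(A,b)$ with the weak MFMC property and a linear objective, finds an optimal point of $S(A,b)$ or reports that this set is empty.*

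**Proof.** We need to test whether the literals of a set $I\subseteq L_i$ all equal 1 at some point of $S(A,b)$. The usual propagation does this. Fix the literals of $I$ at 1, let $W_h$ be the weight in row $h$ of the literals currently fixed at 1, and apply the following rules as long as possible.

* If $W_h>\beta_h$ for some $h$, answer no.
* If an unfixed $\ell\in L_h$ has $W_h+\alpha_h(\ell)>\beta_h$, fix its variable so that $\ell=0$.

When neither rule applies, every cover contains a literal fixed at 0 or two unfixed literals. Giving the value $1/2$ to the unfixed variables then yields a point of $Q(A,b)$. As this polytope is integral, the answer is yes.

The test for $I=\emptyset$ decides feasibility, and at most $mn$ further tests give the sets $G^i$. It remains to find an optimal vertex of $Q(A',b')$, which has at most $mn+2n$ constraints. □

For nonnegative data, a bound of $mn$ on the number of nontrivial facets also follows from the Carathéodory argument of Kaibel and Weltge [15, Proposition 5]. That argument gives neither the superincreasing form nor the algorithm. The order $mn$ cannot be improved: the stable sets of the complete bipartite graph $K_{m,n-m}$ are defined by $m$ rows, and all $m(n-m)$ edge inequalities are facets.

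We next restate Lemma 2.2 for clutters. A *chain* is a sequence of pairwise incomparable nonempty sets $C_1,\dots,C_r$ for which there are elements $e_1,\dots,e_{r-1}$, its *leaves*, with
$$C_j\setminus C_k=\{e_j\}\qquad\text{for all }j<k .$$
A subsequence of a chain is a chain. The leaf $e_j$ lies in $C_j$ only. Indeed, if $e_j\in C_i$ with $i<j$, then $e_j\in C_i\setminus C_{j+1}=\{e_i\}$, whereas $e_i\notin C_j$. Any other element of a set $C_j$ lies in all later sets. We call $C_r$ the *stem*, so that every element occurring in the chain is either a leaf or a stem element.

Let $\Gamma(\mathscr L)$ be the graph on the members of $\mathscr L$ in which $C$ and $D$ are adjacent when $|C\setminus D|=1$ or $|D\setminus C|=1$.

**Theorem 2.5.** *Let $\mathscr L\neq\{\emptyset\}$ be $J$-free.*

(a) *If a linear inequality is valid for the incidence vectors of the independent sets, then the members that violate it form a chain.*

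(b) *The least number of linear inequalities whose 0–1 solutions are exactly these incidence vectors equals the least number of cliques covering the vertices of $\Gamma(\mathscr L)$.*

**Proof.** (a) Replacing the negative coefficients by 0 preserves validity and can only enlarge the family of violating members. By Lemmas 2.1(a) and 2.2, each such member contains a dependent set $G_{t-1}+\ell_t$ with $\ell_t\notin G$, and so equals it. These sets form a chain.

(b) Chains are cliques, so (a) gives the lower bound. Conversely, list a clique as $C_1,\dots,C_r$ by nondecreasing size. Then $|C_j\setminus C_k|=1$ for $j<k$.

Suppose that $j<k<l$, $C_j\setminus C_k=\{e\}$ and $C_j\setminus C_l=\{f\}$, with $e\ne f$. Then $C_k\setminus C_l=\{f\}$. Put $Z=C_j\cap C_k\cap C_l$. The set $Z+f=C_j-e$ is independent, so $C_l+f-g$ is independent for some $g\in C_l\setminus Z$. But this set contains $C_j$ or $C_k$. Hence the clique is a chain.

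Put $C_0=\emptyset$ and choose $e_r\in C_r\setminus C_{r-1}$. Order the elements of the chain by first appearance, with $e_j$ last among the new elements of $C_j$. By Fact 1.2, the minimal covers of $\operatorname{lex}(C_r-e_r)$ are $C_1,\dots,C_r$. So one inequality for each clique suffices. □

**Remark 2.6.** The number in (b) is Jeroslow's index [14]. It differs by at most $n+1$ from the relaxation complexity of [15]. Theorem 2.5 applies to every clutter with the weak MFMC property. Here are two exact values for the complete graph on $p\ge4$ nodes.

The edge sets that meet every $s$–$t$ path need exactly $(p-2)!$ inequalities. Indeed, the Hamiltonian $s$–$t$ paths are pairwise nonadjacent in $\Gamma$, and each ordering $v_1,\dots,v_{p-2}$ of the other nodes gives a clique of paths $sv_1\cdots v_kt$, $0\le k\le p-2$.

The edge sets that connect $s$ to $t$ need exactly $2^{p-2}-2$ inequalities. Here the members are the $s$–$t$ cuts. The only edges of $\Gamma$ join $\delta(\{s\})$ to the cuts $\delta(\{s,v\})$ and $\delta(\{t\})$ to the cuts $\delta(\{t,v\})$.

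## 3. Matrices with the weak MFMC property for all right-hand sides

Let $U$ be a set of columns. The *leader* of row $i$ in $U$ is the first column of its ordered support that lies in $U$. A map $\sigma:U\to\{-1,1\}$ is a *good signing* if, for every row $i$ with leader $j$ and every other $k\in U$ in its support, the numbers $\sigma_ja_{ij}$ and $\sigma_ka_{ik}$ have opposite signs. For weakly superincreasing rows, this says exactly that $\sigma$ minimizes $|\sum_{j\in U}\sigma_ja_{ij}|$ in all rows at once.

A polytope $Q$ has the *integer decomposition property* if, for all positive integers $k$, each integral vector in $kQ$ is a sum of $k$ integral points of $Q$.

**Theorem 3.1.** *For an integral matrix $A$, the following assertions are equivalent:*

(i) *$(A,b)$ has the weak MFMC property for every $b\in\mathbf Z^m$;*

(ii) *the cover system of $(A,b)$ is totally dual integral for every $b\in\mathbf Z^m$;*

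(iii) *$Q(A,b)$ has the integer decomposition property for every $b\in\mathbf Z^m$;*

(iv) *every row of $A$ is weakly superincreasing, and every set of columns has a good signing.*

The proof adapts two devices from the theory of balanced matrices: the recoloring of two classes at a time [3], and the induction on rows of [12].

**Proof.** Each of (ii) and (iii) implies (i); see [20, Chapter 22].

(i) ⇒ (iv). Assertion (i) passes to submatrices. A row is removed by making $b_i$ large, and column $j$ is removed by passing to the face $x_j=0$. Applied to a single row, after complementing variables, [17, Theorem 2.2] shows that the row is weakly superincreasing.

Now restrict $A$ to the columns of $U$ and to the rows with at least two nonzero entries in $U$. In each row choose $\beta_i$ equal to the weight of the first literal $\ell_1$. Its minimal covers are then the pairs $\{\ell_1,\ell_t\}$, $t\ge2$. The point $(\frac12,\dots,\frac12)$ satisfies all their inequalities with equality. By integrality, so does some 0–1 point $x$. Then $\sigma_j=2x_j-1$ is a good signing.

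For the remaining implications we may assume that all $\beta_i\ge0$, since otherwise $Q(A,b)=\emptyset$. By Fact 1.2 it suffices to treat the systems $\operatorname{lex}(G^1),\dots,\operatorname{lex}(G^m)$ for arbitrary sets $G^i\subseteq L_i$. Let $Q$ be the polytope defined by the cover system of these inequalities, and let $\varphi_i(x)$ be the left side of $\operatorname{lex}(G^i)$.

(iv) ⇒ (iii). Let $v\in kQ$ be integral. Among the ways of writing $v=x^1+\dots+x^k$ with 0–1 vectors, choose one that minimizes $\sum_{i,h}\varphi_i(x^h)^2$.

Consider two vectors $x^g,x^h$, and let $U$ be the set of coordinates where they differ. Swapping some of these coordinates preserves every sum $\varphi_i(x^g)+\varphi_i(x^h)$. A good signing of $U$ gives swaps that minimize $|\varphi_i(x^g)-\varphi_i(x^h)|$ for all $i$ at once. By our choice, each of these differences is already minimal. Consequently:

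> (∗) If $\ell$ is the first literal of $L_i$ on which $x^g$ and $x^h$ differ, and $\ell(x^g)=1$, then $\ell'(x^g)\le\ell'(x^h)$ for every later $\ell'\in L_i$.

Suppose that some vector violates row $i$. Let $x^g$ maximize $\varphi_i$, and let $C$ be a minimal cover of this row whose literals equal 1 at $x^g$. By (∗), at most one literal of $C$ vanishes at any other $x^h$. The left side of (1.1) at $v/k$ is therefore at most $(k-1)/k$, a contradiction. So all $x^h$ lie in $Q$. In particular, $Q$ is integral for every choice of the sets $G^i$.

(iv) ⇒ (ii). We use induction on $\sum_i|L_i\setminus G^i|$. If this sum is zero, only the bounds are present. Otherwise choose $i$ with $G^i\ne L_i$, and add to $G^i$ the last literal of $L_i\setminus G^i$. By Fact 1.2, this removes one inequality from the cover system and leaves the others unchanged. Let $Q'$ be the new polytope. Write the removed inequality as $s_0(x)\ge0$ and the others, including the bounds, as $s_h(x)\ge0$, $h\ge1$. Note that $s_0\ge-1$ on the cube.

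We may assume $Q\neq\emptyset$. Let $c$ be integral and put $\tau=\min_Qcx$, which is an integer. Duality gives an identity
$$cx-\tau=\sum_{h\ge0}y_hs_h(x),\qquad y\ge0,$$
and we must find one with $y$ integral. The affine function
$$g(x)=cx-\tau-\lfloor y_0\rfloor s_0(x)$$
has integral coefficients and exceeds $-1$ on $Q'$. As $Q'$ is integral, $g\ge0$ on $Q'$. Also $g\le0$ at an optimal point of $Q$, so $\min_{Q'}g=0$. By induction, $g$ is a nonnegative integral combination of the $s_h$ with $h\ge1$. This gives the required identity. □

For one row, a good signing always exists, and (iv) is the condition of [17]. For two rows $a$ and $-a$ we recover the 0–1 case of the two-sided theorem of [13]. For the edge–node matrix of a graph, (iv) says that the graph is bipartite.

Although (iv) involves all sets of columns, it can be checked efficiently. A $0,\pm1$ matrix is *balanced* if, in each square submatrix with exactly two nonzero entries per row and column, the sum of the entries is divisible by 4. This property can be tested in polynomial time [5].

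For a column $w$, let $R_w$ be the following graph on the other columns. Two columns are adjacent if the support of some row contains both, and in that row $w$ is absent or does not precede both. A *bypass* consists of a row $i$, columns $w,u,v$ of its support with $w$ preceding $u$ and $v$, and a $u$–$v$ path of $R_w$ with no inner vertex in the support of row $i$.

**Theorem 3.2.** *Let the rows of $A$ be weakly superincreasing. Then every set of columns has a good signing if and only if the sign matrix of $A$ is balanced and there is no bypass. Consequently, the assertions of Theorem* 3.1 *can be tested in polynomial time for every integral matrix.*

**Proof.** Define a signed multigraph $H_U$ on $U$. For each row $i$, join its leader $j$ to every other $k\in U$ in its support by an edge of sign $-\operatorname{sgn}(a_{ij}a_{ik})$. A signing is good when $\sigma_j\sigma_k$ equals the sign of each edge $jk$. So one exists if and only if $H_U$ has no negative cycle, where cycles of length two are allowed. An edge of $H_U$ with both ends in $U'\subseteq U$ is also an edge of $H_{U'}$.

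Suppose that a submatrix violates balancedness, and let $U$ be its set of columns. Its rows form disjoint cycles in $H_U$, and an odd number of these rows are negative edges. So one of the cycles is negative.

Suppose next that there is a bypass. For its $i,w,u,v$, choose a shortest path $\Pi$, with vertex set $U$. Then $U$ spans no triangle of $R_w$. Let $jk$ be an edge of $\Pi$, arising from row $h$. The leader $l$ of row $h$ in $U+w$ is not $w$. Hence $l$ is adjacent in $R_w$ to every other column of $U$ in the support of that row, which forces $l\in\{j,k\}$.

Thus $\Pi$ is a path, with the same signs, in both $H_U$ and $H_{U+w}$. Row $i$ closes it in $H_U$ by the edge $uv$, of sign $-\operatorname{sgn}(a_{iu}a_{iv})$. It closes it in $H_{U+w}$ by the edges $uw$ and $wv$, whose signs have product $\operatorname{sgn}(a_{iu}a_{iv})$. One of these two cycles is negative.

Conversely, let $U$ be minimal such that $H_U$ has a negative cycle. This cycle passes through all of $U$. It has no chord, since a chord would give a shorter negative cycle. If every row has at most two nonzero entries in $U$, the rows of the cycle violate balancedness. Otherwise some row $i$ has at least three. As there is no chord, they belong to its leader $w$ and the two neighbors $u,v$ of $w$ on the cycle. The rest of the cycle is a $u$–$v$ path of $R_w$, so we have a bypass.

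The existence of a bypass is decided by $O(mn^3)$ connectivity tests. □

## 4. Knapsack clutters defined by few rows

In this section $A\ge0$, $b\ge0$, and $b$ is fixed. By Theorem 2.5(a), a $J$-free clutter $K_{A,b}$ is a union of at most $m$ chains. We use this first to limit the forbidden minors and then to find integral packings.

**Lemma 4.1.** *Let $\mathscr L$ be as in Theorem* 1.1, *and suppose that it is a minor of $K_{A,b}$. Then $\nu\le2m(m-1)$. If $m\le3$, then $m=3$ and $\mathscr L$ is isomorphic to $\mathscr C_5$ or $b(\mathscr C_5)$.*

**Proof.** By minimality $\mathscr L$ is $J$-free, so it is a union of at most $m$ chains. Since $r\ge2$, the members of each chain have a common element. Hence $s\le m$.

Let $C_j$ and $B_j$ be the sets given by the rows of $X$ and $Y$. Suppose that $C_1,\dots,C_k$ lie in one chain, with $k\ge2$. They have equal sizes, so $C_i=R+f_i$ for a common set $R$. For $i\le k$, the set $B_i$ meets $C_i$ in $d+1$ elements and each other $C_j$ in one. It follows that $d=1$ and $f_i\in B_i$.

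By the diagonal of $Y^TX$, there are exactly two indices $j$ with $f_i\in B_j\cap C_j$. One is $i$, and the other is some $j(i)>k$. The set $B_{j(i)}$ meets $C_i$ only in $f_i$. So it misses $R$ and contains all of $f_1,\dots,f_k$. Since $|B_j\cap C_j|=2$, there are at least $k/2$ distinct indices $j(i)$. Counting the sets $B_j$ that contain $f_1$ gives $1+k/2\le s$. Thus each chain contains at most $2(s-1)$ of the $C_j$, and
$$\nu\le2m(s-1)\le2m(m-1). \tag{4.1}$$

Now let $m\le3$. We have $\nu\ge4$, as $\nu\le3$ would force $\mathscr L=J_2$. So some chain contains two of the $C_j$, and $\nu=rs-1$. If $s=2$, then $\nu$ is odd, and (4.1) gives $m=3$ and $\nu=5$.

If $s=3$, then $m=3$. Suppose that $r\ge3$. Each element of $R$ lies in exactly $r$ of the $C_j$, so $k\le r$. If $k=r$, two elements of $R$ would give equal columns of the nonsingular matrix $X$. Hence $\nu\le3(r-1)$, contradicting $\nu=3r-1$. So $r=2$ and $\nu=5$.

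In both cases, the two-element members of $\mathscr L$ or of $b(\mathscr L)$ form a pentagon. That clutter has no further members, since any three vertices of a pentagon contain an edge. □

**Lemma 4.2.** *Let $\mathscr F$ be a union of at most three chains. Let $\Omega$ be a family of sets, each meeting every member of $\mathscr F$ exactly once, such that every element occurring in $\mathscr F$ lies in some set of $\Omega$. If the incidence vectors $\chi^F$, $F\in\mathscr F$, are linearly independent and $\sum_Fy_F\chi^F$ is integral, then $y$ is integral.*

**Proof.** We use induction on $|\mathscr F|$, the empty case being trivial. If some element lies in a single member $F$, then $y_F$ is an integer and we remove $F$. So assume that there is no such element.

Partition $\mathscr F$ into chains $\mathscr F_1,\mathscr F_2,\mathscr F_3$, some possibly empty. An element that lies in only one member of a chain must occur in a second chain. This applies to the leaves, and to the elements that first appear in the last member.

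Put $\Omega(f)=\{B\in\Omega:f\in B\}$. For each member $F$, the nonempty sets $\Omega(f)$, $f\in F$, partition $\Omega$. Hence, in a chain $C_1,\dots,C_r$ and for $j<k$, the sets $\Omega(f)$ with $f\in C_k\setminus C_j$ partition $\Omega(e_j)$. Within one chain we therefore have:

1. distinct stem elements have disjoint sets $\Omega(f)$;
2. $\Omega(e_1)\supseteq\Omega(e_2)\supseteq\cdots$;
3. for a stem element $f$, the set $\Omega(f)$ is disjoint from $\Omega(e_j)$ if $f\in C_j$, and contained in it otherwise.

Suppose first that there are no leaves. Then $\mathscr F$ has two or three members. Take distinct members $C,D$, an element $f\in C\setminus D$, a set $B\in\Omega(f)$, and the element $g$ of $B\cap D$. Then $g\notin C$. So $f$ and $g$ both lie in a third member, which meets $B$ twice. This is impossible.

Choose a leaf $e$ for which $T=\Omega(e)$ has least cardinality. By (2) we may assume that $e$ is the last leaf of $\mathscr F_1$. Let $C,C'$ be the last two members of this chain, so that $C\setminus C'=\{e\}$, and put $P=C'\setminus C$. The sets $\Omega(f)$, $f\in P$, partition $T$. We may also assume that $e$ occurs in $\mathscr F_2$.

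*Claim. Every member of $\mathscr F$ contains $P$ or is disjoint from it.*

This is clear for $\mathscr F_1$, and also if $|P|=1$. Let $|P|\ge2$. By the choice of $T$, no element of $P$ is a leaf of any chain.

Suppose that an element of $P$ occurs in $\mathscr F_2$. By (1), $e$ is a leaf of $\mathscr F_2$. By (2) and the choice of $T$, the last leaf $e'$ of $\mathscr F_2$ also has $\Omega(e')=T$. Let $P'$ be the set of elements that first appear in the last member of $\mathscr F_2$. Their sets $\Omega(f)$ partition $T$, so they are exactly the stem elements of $\mathscr F_2$ whose sets meet $T$. Thus $P'$ meets $P$. It follows that $|P'|\ge2$ and that no element of $P'$ is a leaf of any chain.

If $P'=P$, then $\chi^P-\chi^{\{e\}}$ is a difference of two incidence vectors in $\mathscr F_1$ and also in $\mathscr F_2$, contrary to linear independence. If $P'\ne P$, choose $f\in P\setminus P'$, $B\in\Omega(f)$ and $g\in P'\cap B$. Then $g\notin P$. So $f$ does not occur in $\mathscr F_2$, and $g$ does not occur in $\mathscr F_1$. Both are therefore stem elements of $\mathscr F_3$, contradicting (1).

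Hence no element of $P$ occurs in $\mathscr F_2$, and $P$ lies in the stem of $\mathscr F_3$. Suppose that a member of $\mathscr F_3$ contains some but not all of $P$. It is not the last member, so it has a leaf $h$. By (3), $\Omega(h)$ meets $T$ without containing it. But $h$ also occurs in $\mathscr F_1$ or $\mathscr F_2$, and $e$ occurs in both. By (1)–(3), $\Omega(h)$ and $T$ are nested. So $\Omega(h)\subsetneq T$, contrary to the choice of $T$. This proves the claim.

For $F\in\mathscr F-C'$, put $F^*=(F\setminus P)+e$ if $P\subseteq F$, and $F^*=F$ otherwise. No member contains both $e$ and $P$. So, with
$$\delta=\chi^{C'}-\chi^C=\chi^P-\chi^{\{e\}},$$
each $\chi^{F^*}$ equals $\chi^F-\delta$ or $\chi^F$. The vectors $\chi^{F^*}$ and $\delta$ thus form a basis of the lattice generated by the $\chi^F$. Each $F^*$ meets every set of $\Omega$ exactly once.

The sets $F^*$ again form at most three chains. The chain $\mathscr F_1-C'$ is unchanged. Suppose that another chain had members $F\ni e$ and $F'\supseteq P$. One of $F\setminus F'$ and $F'\setminus F$ is a singleton, and comparing their sets $\Omega(f)$ gives $F\setminus F'=\{e\}$ and $F'\setminus F=P$. Then $\chi^{F'}-\chi^F=\delta$, contrary to linear independence. So in each of $\mathscr F_2$ and $\mathscr F_3$ the operation at most replaces the block $P$ by one new element, and this preserves a chain.

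Now write
$$\sum_Fy_F\chi^F=z\delta+\sum_{F\ne C'}z_F\chi^{F^*}.$$
A coordinate in $P$ shows that $z$ is an integer. By induction the $z_F$ are integers. Hence $y$ is integral. □

**Theorem 4.3.** *Let $A\ge0$ have at most three rows, and let $b\ge0$. The following assertions are equivalent:*

(i) *$K_{A,b}$ is Mengerian;*

(ii) *$K_{A,b}$ has the weak MFMC property;*

(iii) *$K_{A,b}$ has no minor isomorphic to $\mathscr C_5$, $b(\mathscr C_5)$ or $J_q$, $q\ge2$.*

*For at most two rows, only the $J_q$ need be excluded. For four rows,* (ii) *does not imply* (i).

**Proof.** The implications (i) ⇒ (ii) ⇒ (iii) hold for all clutters. Lemma 4.1 gives (iii) ⇒ (ii) and the assertion about two rows.

(ii) ⇒ (i). Let $w\ge0$ be integral. Let $\tau$ be the least weight of a set meeting all members, and let $\Omega$ be the family of sets attaining it. We need an integral $y\ge0$ with $\sum_Cy_C\chi^C\le w$ and $\sum_Cy_C=\tau$. If an element of positive weight lies in no set of $\Omega$, lowering its weight by 1 leaves $\tau$ unchanged. So we may assume that there is no such element.

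Let $y$ be an optimal vertex of the packing linear program. By (ii) its value is $\tau$. By complementary slackness, $\sum_Cy_C\chi^C=w$, and every member with $y_C>0$ meets every set of $\Omega$ exactly once. The incidence vectors of these members are linearly independent because $y$ is a vertex. They form a union of at most three chains by Theorem 2.5(a). Lemma 4.2 shows that $y$ is integral.

Finally, the clutter $Q_6=\{\{1,3,5\},\{1,4,6\},\{2,3,6\},\{2,4,5\}\}$ is defined by four rows, one for each member. It has the weak MFMC property and is not Mengerian [21]. □

**Theorem 4.4.** *For every fixed $m$, one can decide in polynomial time whether a nonnegative system with $m$ rows has the weak MFMC property. When $m$ is part of the input, this problem is co-NP-complete.*

**Proof.** Compute the greedy set $G^i$ of each row in $K_{A,b}$, where independence is just feasibility. Let $\mathscr L$ consist of those minimal covers of the inequalities $\operatorname{lex}(G^i)$ that belong to $K_{A,b}$. Test by linear programming whether their cover inequalities and the bounds imply $Ax\le b$. If $K_{A,b}$ has the weak MFMC property, then $\mathscr L=K_{A,b}$ by Lemma 2.2, and the test succeeds. Conversely, if the test succeeds then $\mathscr L=K_{A,b}$.

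So we either answer no or have an explicit list of $K_{A,b}$, with at most $mn$ members. In the second case a fractional vertex certifies a negative answer, and the problem is in co-NP. It is co-NP-hard already for explicitly listed clutters [10].

For fixed $m$, first test for a $J_q$ minor. This takes polynomial time for an explicitly listed clutter [1]. If there is none and the property fails, Lemma 4.1 gives a minor as in Theorem 1.1 on a set $U$ of $\nu\le2m(m-1)$ elements.

Choose $\nu$ members of $K_{A,b}$ that avoid the deleted elements and whose intersections with $U$ are the rows of $X$. Form a new minor on $U$ by contracting only the elements outside $U$ that lie in these members, and deleting the other elements outside $U$. This minor contains the rows of $X$ and has no member of size less than $r$. Its covering polyhedron therefore has the fractional vertex $\frac1r\mathbf 1$. There are $(mn)^{O(m^2)}$ choices of $U$ and of the $\nu$ members, and each can be checked for such a vertex in polynomial time. □

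**Remark 4.5.** The results of this section are proved only for nonnegative data. We also leave open whether the Mengerian property can be tested in polynomial time for fixed $m\ge4$.

## References

[1] A. Abdi, G. Cornuéjols and K. Pashkovich, "Ideal clutters that do not pack", *Math. Oper. Res.* **43**, 533–553 (2018).

[2] E. Balas and R. Jeroslow, "Canonical cuts on the unit hypercube", *SIAM J. Appl. Math.* **23**, 61–69 (1972).

[3] C. Berge, *Hypergraphs*, North-Holland, Amsterdam, 1989.

[4] V. Chvátal and P.L. Hammer, "Aggregation of inequalities in integer programming", *Ann. Discrete Math.* **1**, 145–162 (1977).

[5] M. Conforti, G. Cornuéjols, A. Kapoor and K. Vušković, "Balanced 0, ±1 matrices II. Recognition algorithm", *J. Combin. Theory Ser. B* **81**, 275–306 (2001).

[6] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*, SIAM, Philadelphia, 2001.

[7] H. Crowder, E. Johnson and M. Padberg, "Solving large-scale zero–one linear programming problems", *Oper. Res.* **31**, 803–834 (1983).

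[8] A. Del Pia, "0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems", arXiv:2610.10911 (2026).

[9] A. Del Pia, J. Linderoth and H. Zhu, "Multi-cover inequalities for totally-ordered multiple knapsack sets: theory and computation", arXiv:2106.00301 (2021).

[10] G. Ding, L. Feng and W. Zang, "The complexity of recognizing linear systems with certain integrality properties", *Math. Programming* **114**, 321–334 (2008).

[11] M. Eldredge and A. Gupte, "On lexicographic approximations of integer programs", arXiv:1610.06470 (2016).

[12] D.R. Fulkerson, A.J. Hoffman and R. Oppenheim, "On balanced matrices", *Math. Programming Stud.* **1**, 120–132 (1974).

[13] A. Gupte, "Convex hulls of superincreasing knapsacks and lexicographic orderings", *Discrete Appl. Math.* **201**, 150–163 (2016).

[14] R.G. Jeroslow, "On defining sets of vertices of the hypercube by linear inequalities", *Discrete Math.* **11**, 119–124 (1975).

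[15] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables", *Math. Programming* **154**, 407–425 (2015).

[16] D. Klabjan, G.L. Nemhauser and C. Tovey, "The complexity of cover inequality separation", *Oper. Res. Lett.* **23**, 35–40 (1998).

[17] M. Laurent and A. Sassano, "A characterization of knapsacks with the max-flow–min-cut property", *Oper. Res. Lett.* **11**, 105–110 (1992).

[18] A. Lehman, "The width-length inequality and degenerate projective planes", in: *Polyhedral Combinatorics*, DIMACS Series **1**, 101–105 (1990).

[19] F.M. Muldoon, W.P. Adams and H.D. Sherali, "Ideal representations of lexicographic orderings and base-2 expansions of integer variables", *Oper. Res. Lett.* **41**, 32–39 (2013).

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[21] P.D. Seymour, "The matroids with the max-flow min-cut property", *J. Combin. Theory Ser. B* **23**, 189–222 (1977).
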